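\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\hj}{\hat{\jmath}}
\newcommand{\hi}{\hat{\imath}}
\newcommand{\rd}{\mathrm{d}}
\DeclareMathOperator{\capa}{cap}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Power of selected eigenvalues in rank one Gaussian multivariate models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A weak rank one signal can be invisible to the largest sample eigenvalue and
yet leave a trace in the whole spectrum. We find the asymptotic power envelope
for tests that use any prescribed subset of the ordered eigenvalues. We treat
all five of James' cases, for real Gaussian data, dimension $p$ proportional
to and smaller than the degrees of freedom, and a positive spike bounded away
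from zero. The formula holds when the spike lies a distance $D\gg p^{-1/3}$
below the phase transition. It shows that the $k$ largest eigenvalues are then
powerless exactly when $k\ll pD^3$, and give a consistent test exactly when
$k\gg pD^3$. Within $O(p^{-1/3})$ of the transition, a subset gives a
consistent test if and only if a sum of logarithmic capacities, of Wiener
type, diverges.
\end{abstract}

\section{Introduction}

Many procedures of multivariate analysis end with an ordered list of
eigenvalues, of which only a part is examined. Roy's test uses the largest
root, a scree plot shows the first several, and for a large matrix the rest
may never be computed.

James (1964) sorted the Gaussian problems into five cases: principal
components (PCA), equality of covariance matrices (SigD), regression with
known and unknown error covariance (REG$_0$, REG), and canonical correlations
(CCA). For a rank one alternative, or spike, Dharmawansa and Johnstone (2014)
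reduced the joint density in each case to a contour integral, in order to
compare tests when the dimension $p$ is large. The two ends of that comparison
are now understood. For a fixed spike below the phase transition of Baik et
al.\ (2005), the largest eigenvalue is uninformative, whereas all $p$
eigenvalues together give nontrivial power (Onatski et al., 2013; Johnstone
and Onatski, 2020).

Between these ends the contour formula is not enough, because the unobserved
eigenvalues must be integrated out. This paper does so asymptotically, for an
arbitrary nonrandom set of observed indices, and allows the spike to approach
the transition. The data are real and Gaussian, $p$ is proportional to and
smaller than the degrees of freedom, and there is one positive spike, bounded
away from zero.

Measure the spike by a number $\delta$ that equals one at the transition. Two
consequences are as follows.
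\begin{itemize}
\item[(i)] If $p(1-\delta)^3\to\infty$, the number of leading eigenvalues
  needed to see the spike is of order $p(1-\delta)^3$. Far fewer have no
  power, far more give a consistent test, and there is a closed formula in
  between.
\item[(ii)] If $\delta=1+O(p^{-1/3})$, consistency is decided by an analogue
  of Wiener's test in potential theory. The eigenvalues with indices
  $1,2,4,8,\ldots$ suffice, and those with indices $2^{q^2}$ do not. In this
  window we obtain the criterion only, and no formula for the power.
\end{itemize}
Both rest on a description of the joint law in regime (i). Up to an error that
vanishes in total variation, the spike moves the null eigenvalues by an
explicit deterministic map.

Section 2 states the theorem and proves its subcritical parts. Section 3 works
out examples. Section 4 treats the critical window, and Section 5 proves three
lemmas used along the way.

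\section{Power envelope for selected eigenvalues}

Let $X$ and $Y$ be $p\times n_1$ and $p\times n_2$ matrices with first rows
$X_1,Y_1$, and let $n=n_1+n_2$. The entries outside $X_1$ are independent
standard Gaussians. Independently of them, $X_1$ has law
\[
 N(0,(1+\theta)I),\qquad N(\sqrt{n_1\theta}\,e_1,I),\qquad\text{or}\qquad
 N\bigl(\sqrt{n_1\theta\chi^2_n/n}\,e_1,I\bigr).
\]
The first choice gives PCA and SigD, the second REG$_0$ and REG, and the
third, a mixture over $\chi_n^2$, gives CCA. In the \emph{one matrix} cases,
PCA and REG$_0$, let $\lambda_1>\cdots>\lambda_p$ be the eigenvalues of
$XX'/n_1$. In the other, \emph{two matrix}, cases let them be those of
$(XX'+YY')^{-1}XX'$. Write $P_\theta$ for their law. These are the canonical
forms, parametrized as in Johnstone and Onatski (2020). For CCA one conditions
on the second set of variables, and the squared population canonical
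correlation is $n_1\theta/(n+n_1\theta)$. We assume throughout:
\begin{itemize}
\item[(A)] $p\to\infty$, the ratios $c_i=p/n_i$ stay in a compact subset of
  $(0,1)$, and $\theta=\theta_p$ is bounded below by a positive constant.
\end{itemize}

The cases differ only through the following constants.
\[
\begin{array}{lcccc}
 & \omega & c & t_\theta & \delta\\ \hline
\text{one matrix} & 0 & c_1 & 1+\theta & \theta/\sqrt{c_1}\\[3pt]
\text{two matrix} & 1 & p/n & \dfrac{n_1(1+\theta)}{n+n_1\theta}
  & \dfrac{\theta\sqrt{c_1+c_2-c_1c_2}}{c_1+c_2+c_2\theta}
\end{array}
\]
Put $w(x)=x(1-\omega x)$ and $\tau=\{c\,w(t_0)/(1-\omega c)\}^{1/2}$, so that
$t_\theta=t_0+\tau\delta$. The Marchenko--Pastur or Wachter density is
\[
 \rho(x)=\frac{\sqrt{(b-x)(x-a)}}{2\pi c\,w(x)}\quad\text{on }[a,b],\qquad
 a,b=t_0+c\,w'(t_0)\mp2(1-\omega c)\tau .
\]
Define $\gamma_j\in[a,b]$ by $p\int_{\gamma_j}^b\rho=j$, and call
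$[\gamma_j,\gamma_{j-1}]$ \emph{cell} $j$. Also set
\[
 k_*=p(1-\delta)^3,\qquad s=\tfrac12(a+b)+\tfrac14(b-a)(\delta+\delta^{-1}).
\]
For $x,y\in(a,b)$ and $\delta<1$, let $T(x)=\{(b-x)/(x-a)\}^{1/2}$ and
\[
 G(x,y)=\frac1{\pi^2}\log\left|\frac{T(x)+T(y)}{T(x)-T(y)}\right|,\qquad
 \xi=\frac1\pi\arctan\frac{2\delta T}{1-\delta+(1+\delta)T^2}.
\]
With $\cos\phi=(2x-a-b)/(b-a)$, the \emph{displacement} is
\begin{equation}\label{eq:v}
 v_\theta(x)=\frac{\xi(x)}{p\rho(x)}
 =\frac{4c\,w(x)}{p(b-a)}\int_0^\delta\frac{\rd r}{1-2r\cos\phi+r^2}.
\end{equation}
The last expression defines $v_\theta$ for all $x<s$. We set $v_\theta=0$
elsewhere.

For a measure $\nu$ write $\nu(\xi)=\int\xi\,\rd\nu$,
$G\nu=\int G(\cdot,y)\nu(\rd y)$ and $G(\nu,\nu)=\nu(G\nu)$. For a finite
union $E$ of closed subintervals of $[a,b]$, define
\begin{equation}\label{eq:sigma}
 \sigma^2(E)=\sup\{2\nu(\xi)-G(\nu,\nu):\ \nu\ge0\text{ carried by }
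 E\cap(a,b)\}.
\end{equation}
For $S\subset\{1,\ldots,p\}$, let $\sigma(S)$ be the value of $\sigma$ on the
union of the cells indexed by $S$. Finally, let
\[
 \cW(S)=\sum_{q\ge0}\capa_q(S),\qquad
 \frac1{\capa_q(S)}=\min_\pi\sum_{i,j}\pi_i\pi_j\log\frac{2^{q+1}}{1+|i-j|},
\]
where $\pi$ ranges over probability vectors on $S\cap[2^q,2^{q+1})$, and
$\capa_q(S)=0$ if that set is empty.

Let $\beta(S)$ be the greatest power of a level $\alpha$ test of $P_0$ against
$P_\theta$ based on $\lambda_S=(\lambda_j)_{j\in S}$. Here $\alpha\in(0,1)$ is
fixed, and $z_\alpha=\Phi^{-1}(1-\alpha)$. A sequence of tests is
\emph{consistent} if both error probabilities tend to zero.

\begin{theorem}
Assume {\rm (A)}, in any of the five cases. Let $S=S_p\subset\{1,\ldots,p\}$
be any nonrandom sets.

(i) If $k_*\to+\infty$, then the total variation distance between $P_0$ and
the law under $P_\theta$ of $(\lambda_j-v_\theta(\lambda_j))_{j=1}^p$ tends to
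zero.

(ii) If $k_*\to+\infty$, then
\begin{equation}\label{eq:main}
 \beta(S)-\Phi(\sigma(S)-z_\alpha)\to0 .
\end{equation}

(iii) If $|k_*|$ is bounded, then a consistent test based on $\lambda_S$
exists if and only if $\cW(S)\to\infty$.
\end{theorem}

Thus in regime (ii) the power is that of a Gaussian field with covariance $G$,
and mean $0$ or $\xi$, observed on the cells indexed by $S$.

When $S$ contains every index and $\theta$ is fixed, (ii) is due to Onatski et
al.\ (2013) for PCA and to Johnstone and Onatski (2020) in general. Dobriban
(2017) optimizes over linear statistics of the whole spectrum, for general
noise, by an integral equation whose kernel specializes to $G$. Johnstone et
al.\ (2021) study the full likelihood ratio near the transition in the related
Wigner model. For the leading eigenvalues in PCA, Bloemendal et al.\ (2016)
bound the distance from null eigenvalues, and Baik et al.\ (2005), Mo (2012)
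and Bloemendal and Vir\'ag (2013) find critical limit laws.

The proof uses the change of variables method of Johansson (1998), Shcherbina
(2014) and Bekerman et al.\ (2015, 2018), here at many scales at once. The
logarithmic covariance of individual eigenvalues goes back to Gustavsson
(2005); see also Bourgade et al.\ (2022). We prove (i) and (ii) now, and (iii)
in Section 4.

\subsection{Preliminaries}

The null density (Muirhead, 1982) is log-concave, and is given by
\[
 p_0(\lambda)\propto\prod_{i<j}(\lambda_i-\lambda_j)\prod_je^{-U(\lambda_j)/2},
 \qquad U=pV+\log w,\qquad wV'=w'+\frac{x-t_0}{c}.
\]
The transform $m(z)=\int(z-y)^{-1}\rho(y)\rd y$ is one of the two roots
\begin{equation}\label{eq:roots}
 m,\tilde m=\frac{V'(z)}2\mp\frac{\sqrt{(z-a)(z-b)}}{2c\,w(z)}
 \quad\text{of}\quad \Pi(m)=wm^2-wV'm+c^{-1}-\omega .
\end{equation}
In terms of $t=z-1/m$, this equation reads $z=t+c\,w(t)/(t-t_0)$. Hence
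$z=s,b,a$ correspond to $t=t_\theta,\ t_0+\tau,\ t_0-\tau$, when $\delta<1$.

Write $Du(x,y)=\{u(x)-u(y)\}/(x-y)$, with value $u'(x)$ on the diagonal. For
$u$ vanishing off $[a,b]$, put
\[
 Hu(x)=\mathrm{p.v.}\!\int\frac{u(y)}{x-y}\rd y,\qquad
 \cE(u)=\frac12\iint_{\mathbb R^2}(Du)^2=\int u\,(Hu)'.
\]
On $(a,b)$ we have $H\sin k\phi=\pi\cos k\phi$, and the expansions
\[
 G=\frac2{\pi^2}\sum_{k\ge1}\frac{\sin k\phi\,\sin k\phi'}k,\qquad
 \xi=\frac1\pi\sum_{k\ge1}\frac{\delta^k\sin k\phi}k .
\]
These and \eqref{eq:roots} give $\cE(G\nu)=G(\nu,\nu)$ and, on $(a,b)$,
\begin{equation}\label{eq:H}
 (HG\nu)'=\nu,\qquad H\xi=-\tfrac12\log(s-x)+\text{const},\qquad
 H\rho=\tfrac12V'.
\end{equation}

Now let $t$ be $|X_1|^2/n_1$ in the one matrix cases, and
$|X_1|^2/(|X_1|^2+|Y_1|^2)$ in the others. By invariance, the law $P^t$ of
$\lambda$ given the first rows depends on them only through $t$. Therefore
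\begin{equation}\label{eq:mix}
 P_\theta\text{ is a mixture of the }P^t,\quad\text{with }
 t=t_\theta+O_P(p^{-1/2}).
\end{equation}

Fix $\epsilon\in(0,1/20)$. Let $\hj=\min(j,p+1-j)$ and
$d_j=p^{-2/3}\hj^{-1/3}$, the order of the length of cell $j$. Put
\[
 F(x)=\#\{j:\lambda_j>x\}-p\int_x^\infty\rho,\qquad
 R=\max_j\frac{|\lambda_j-\gamma_j|}{\hj^{\epsilon/4}d_j}.
\]
Below, $K$ is an arbitrary fixed number. Constants $C$ may depend on $K$ and
$\epsilon$, but not on $p$.

\begin{lemma}\label{lem:rig}
(a) $R=O_P(1)$ under $P_0$, and also under $P^t$ if
$t_0\le t\le t_0+\tau+O(p^{-1/3})$.

(b) If $\hi\ge C$ and $1\le r\le\hi^{1/2}$, then
$E_0(\lambda_i-\lambda_{i+r})^2\le Cd_i^2(r^2+\sqrt{\log\hi})$.
\end{lemma}

Suppose a real point $z$ is at a bounded distance $\Delta\gg p^{-2/3}$ from
$[a,b]$. The mean value theorem, applied cell by cell, gives on $\{R\le K\}$
\begin{equation}\label{eq:sums}
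 \Bigl|\sum_j(z-\lambda_j)^{-i}-p\!\int(z-y)^{-i}\rho(y)\rd y\Bigr|
 \le C\Delta^{-i}(p\Delta^{3/2})^{\epsilon/4},\qquad i=1,2 .
\end{equation}

For the rest of this section $k_*\to\infty$. Set $N=k_*^{1/2}$ and
$\kappa_0=(N/p)^{2/3}$, so that $p^{-2/3}\ll\kappa_0\ll s-b$. Let
\[
 \kappa(x)=\kappa_0+\min(|x-a|,|x-b|),\qquad J(x)=p\,\kappa(x)^{3/2}.
\]
Given $\ell\le J$, put $d=p^{-2/3}J^{-1/3}$. A \emph{bump of type $(J,\ell)$}
is a function $v$ with $|v^{(i)}|\le d(\ell d)^{-i}$ for $0\le i\le3$,
supported in an interval of length at most $C\ell d$ on which $J(x)\asymp J$.
The interval must lie in $[a-2\kappa_0,b+2\kappa_0]$, and in
$[a+\kappa_0/4,b-\kappa_0/4]$ if $\ell<J$. Such a bump moves about $\ell$
eigenvalues by about one spacing. Call $v$ \emph{admissible} if it is an
integral of bumps whose types are powers of two with $J^\epsilon\le\ell\le J$,
each type having total absolute weight at most $C$. Then $\sup|v'|\to0$. Let
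$Q_v$ be the law of $\lambda$ when $(\lambda_j-v(\lambda_j))_j$ has law $P_0$.

\begin{lemma}\label{lem:shift}
Let $v$ be admissible, let $u=p\rho v$, and let
\[
 f_v(x)=\tfrac12pV'(x)v(x)-p\int Dv(x,y)\rho(y)\rd y,
\]
which equals $Hu$ on $[a,b]$. For a suitable centering
$\Lambda_v=\sum_jf_v(\lambda_j)-{\rm const}$,
\[
 \log(\rd Q_{rv}/\rd P_0)=r\Lambda_v-\tfrac12r^2\cE(u)+o(1)
\]
uniformly on $\{R\le K\}$ and in $|r|\le1$. Also $R=O_P(1)$ under $Q_{rv}$. If
$\cE(u)$ has a finite limit, then under $P_0$ the statistic $\Lambda_v$ is
asymptotically centered normal with that variance.
\end{lemma}

We also need a smoothing operator. Let $\chi$ be a smooth probability density
supported in $[-1,1]$. Choose a smooth $\eta\ge0$ that vanishes off
$[a+\kappa_0/2,b-\kappa_0/2]$, has
$|\eta^{(i)}|\le CJ^{\epsilon-1}\kappa^{1-i}$ for $i\le3$, and has
$\eta\asymp J^{\epsilon-1}\kappa$ on $[a+\kappa_0,b-\kappa_0]$. Put
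$\cA u(x)=\int u(x+r\eta(x))\chi(r)\rd r$.

\begin{lemma}\label{lem:adm}
The following are admissible, after analytic continuation across $a,b$ and a
smooth cutoff between distances $\kappa_0$ and $2\kappa_0$ from $[a,b]$:

(a) $v_\theta$;

(b) $G\nu/(p\rho)$, if $\nu$ has bounded mass and is a mixture of densities
$h^{-1}\chi((\cdot-y)/h)$ with $y\in[a+\kappa_0/2,b-\kappa_0/2]$ and
$h\asymp J(y)^{\epsilon-1}\kappa(y)$;

(c) $\cA(\xi-G\nu)/(p\rho)$, if $\nu\ge0$ has bounded mass and $G\nu=\xi$
within $2\kappa_0$ of $a$ and $b$.
\end{lemma}

The cutoff is understood from now on. For large $p$ it affects no eigenvalue
on $\{R\le K\}$.

\subsection{Proof of (i)}

Let $Z_j$ be independent standard Gaussians. Under $P_0$ and given $\lambda$,
the variable $t$ is distributed as $\sum\lambda_jZ_j^2/|Z|^2$. In the two
matrix cases this holds because $A^{-1/2}XX'A^{-1/2}$ is orthogonally
invariant and independent of $A=XX'+YY'$. Let $M(t;\lambda)$ be this
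conditional density. By Bayes' formula, $\rd P^t/\rd P_0\propto M(t;\lambda)$
for almost every $t$, and we use only such $t$.

Since $E|Z|^{-2}=1/(p-2)$, the density of $\sum(\lambda_j-t)Z_j^2$ at zero is
$M(t;\lambda)/(p-2)$. Tilt this sum exponentially with parameter $1/(2(s-t))$,
as in Guionnet and Ma\"{\i}da (2005). For $s>\max(\lambda_1,t)$ the result is
\begin{equation}\label{eq:M}
 M(t;\lambda)=(p-2)(s-t)^{p/2-1}g(0)\prod_j(s-\lambda_j)^{-1/2},
\end{equation}
where $g$ is the density of $\sum h_jZ_j^2$ and
$h_j=(\lambda_j-t)/(s-\lambda_j)$. The product is the one in the contour
formula of Dharmawansa and Johnstone (2014). Conditioning on $t$ has removed
the hypergeometric factor.

Put $\Delta=s-b$, so that $p\Delta^{3/2}\asymp k_*$. On $\{R\le K\}$,
\eqref{eq:sums} and $m(s)=1/(s-t_\theta)$ give $\max|h_j|\le C/\Delta$ and
\begin{equation}\label{eq:moments}
 \sum h_j=p\,m(s)(t_\theta-t)+o(\varsigma),\qquad
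 2\sum h_j^2=(1+o(1))\varsigma^2,
\end{equation}
with a nonrandom $\varsigma^2\asymp k_*/\Delta^2\ge p/C$. Thus
$\max|h_j|=o(\varsigma)$, and the standardized sum is asymptotically normal.
Its characteristic function has modulus
$\prod(1+4h_j^2y^2/\varsigma^2)^{-1/4}$, which is eventually at most
$(1+y^2/C)^{-2}$ by concavity of the logarithm. So its density converges
uniformly to the normal density.

If $t=t_\theta+O(p^{-1/2})$, the mean in \eqref{eq:moments} is $O(\varsigma)$.
Then $g(0)$ is a nonrandom number times $1+o(1)$, and $\rd P^t/\rd P_0$ is a
nonrandom multiple of $(1+o(1))\prod(s-\lambda_j)^{-1/2}$ on $\{R\le K\}$. The
same is true of $\rd Q_{v_\theta}/\rd P_0$ by Lemma \ref{lem:shift}. Indeed
$f_{v_\theta}=-\frac12\log(s-x)+\text{const}$ on $[a,b]$ by \eqref{eq:H}, and
within $\kappa_0$ of $[a,b]$ by analyticity. Since $R$ is tight under both
laws, the ratio of the two multiples tends to one. Hence
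$\|P^t-Q_{v_\theta}\|_{TV}\to0$, and \eqref{eq:mix} gives (i).

\subsection{Potentials}

The kernel $G$ is a multiple of the Green function of the plane slit along
$(-\infty,a]\cup[b,\infty)$. By \eqref{eq:H}, $\xi$ is the potential of the
positive measure $\rd x/(2(s-x))$. The balayage theorem (Landkof, 1972)
provides a measure $\nu_E\ge0$ on $E$ that attains \eqref{eq:sigma} and
satisfies
\[
 G\nu_E\le\xi,\qquad G\nu_E=\xi\ \text{ on }E,\qquad
 \sigma^2(E)=\nu_E(\xi)=G(\nu_E,\nu_E).
\]
Because $G\ge0$, definition \eqref{eq:sigma} shows that $\sigma^2$ is
increasing and subadditive in $E$. We record two further facts.

\emph{Mass.} An interval on which $T$ varies by a factor two has $G\ge1/C$, so
its $\nu_E$ mass is at most $C$ times the maximum of $\xi$ there. Also
$\xi\asymp\min\{T/(1-\delta),1,1/T\}$. Summing geometric series over
$\{T\le1-\delta\}$ and $\{T\ge1\}$, we find that
\begin{equation}\label{eq:mass}
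 \nu_E([a,b])\le C(1+\sigma^2(E)),\qquad
 \nu_E(\{\kappa\le3\kappa_0\})\to0,
\end{equation}
uniformly in $E$. In the same way $\sigma^2\le C$ for a single cell, and for
the union of the cells with $j\ge p/4$.

\emph{Moving mass.} Suppose $\nu\ge0$ is carried by
$[a+\kappa_0,b-\kappa_0]$. Form $\nu'$ by spreading the mass at each point of
cell $j$ according to a probability density bounded by $C/d_j$ and supported
within $C\hj^{2\epsilon}d_j$ of that cell. Then for large $p$
\begin{equation}\label{eq:move}
 \nu'(\xi)=(1+o(1))\nu(\xi),\qquad G(\nu',\nu')\le(1+4\epsilon)G(\nu,\nu).
\end{equation}
To see this, use the coordinate $\log T$. In it $\log\xi$ is Lipschitz, cell
$j$ has length of order $1/\hj$, and $\pi^2G=\log\coth(r/2)$ at distance $r$.
Take two points, and let $\hj$ be the smaller of the values for their cells.
If $r\ge\hj^{3\epsilon-1}$, the move changes $G$ by a factor $1+o(1)$.
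Otherwise $\pi^2G$ was at least $(1-3\epsilon)\log\hj-C$, and after the move
its average is at most $\log\hj+C$.

\subsection{Proof of (ii)}

We may pass to subsequences. Suppose first that $\sigma(S)$ has a finite limit
$\sigma$. Let $S'$ consist of those $j\in S$ whose cells lie in
$[a+\kappa_0,b-\kappa_0]$.

\medskip
\emph{Upper bound.} Let $E^+$ be the union of $[a,a+2\kappa_0]$,
$[b-2\kappa_0,b]$ and the $\hj^{2\epsilon}d_j$-neighborhoods of the cells
$j\in S'$. Write $\nu^+=\nu_{E^+}$. Discard its mass in the two end intervals,
and spread the mass at each remaining point uniformly on a nearby cell of
$S'$. Divide by $1+4\epsilon$ and use the result in \eqref{eq:sigma}. By
\eqref{eq:mass} and \eqref{eq:move},
\[
 \sigma^2(E^+)\le(1+5\epsilon)\sigma^2+o(1).
\]
In particular $\nu^+$ has bounded mass. Define
\[
 u_+=\xi-\cA(\xi-G\nu^+),\qquad v_+=u_+/(p\rho).
\]
By Lemma \ref{lem:adm}, $v_+$ is admissible.

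The maps $x+r\eta(x)$ have derivative $1+o(1)$. A change of variables and
convexity therefore give $\cE(\cA G\nu^+)\le(1+o(1))\sigma^2(E^+)$. Next,
$|(\xi-\cA\xi)^{(i)}|\le CJ^{\epsilon-1}\kappa^{-i}$ for $i=0,1$. A partition
of unity dyadic in $\kappa$, with the scale invariance of $\cE$, gives
$\cE(\xi-\cA\xi)^{1/2}\le CN^{\epsilon-1}$. Hence
$\cE(u_+)\le(1+5\epsilon)\sigma^2+o(1)$.

Since $\xi-G\nu^+$ vanishes on $E^+$, we have $v_+=v_\theta$ within
$3\kappa_0/2$ of $a$ and $b$, and within $\frac12\hj^{2\epsilon}d_j$ of each
cell $j\in S'$. On $\{R\le K\}$ these regions contain all of $\lambda_S$.
Construct $Q_{v_\theta}$ and $Q_{v_+}$ from one null sample. The two vectors
$\lambda_S$ then coincide with probability tending to one. By (i), $\beta(S)$
is at most $o(1)$ plus the best power against $Q_{v_+}$. Lemma \ref{lem:shift}
and the Neyman--Pearson lemma show that this power is
$\Phi(\cE(u_+)^{1/2}-z_\alpha)+o(1)$. Letting $\epsilon\to0$ gives
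$\limsup\beta(S)\le\Phi(\sigma-z_\alpha)$.

\medskip
\emph{Lower bound.} We may assume $\sigma>0$. Let $E$ be the union of the
cells of $S$, let $\nu_j$ be the $\nu_E$ mass of cell $j$, and reject for
large values of
\begin{equation}\label{eq:L}
 L=\sum_{j\in S'}\nu_j\,p\rho(\gamma_j)\,\lambda_j .
\end{equation}
This statistic does not depend on $\epsilon$. Under $Q_{v_\theta}$ it equals a
copy of its null version plus
$\sum\nu_jp\rho(\gamma_j)v_\theta(\lambda_j)$, which is $\sigma^2+o_P(1)$ by
\eqref{eq:mass}. So it suffices to show that, along a subsequence and after
centering, $L$ has a normal null limit with variance at most $\sigma^2$.

Let $\bar\lambda_{j,q}$ be the average of $\lambda_i$ over $j\le i<j+2^q$.
Choose $q_j$ with $2^{q_j}\le\hj^{2\epsilon}<2^{q_j+1}$, and form $\bar L$ by
replacing $\lambda_j$ in \eqref{eq:L} with $\bar\lambda_{j,q_j}$.

We first treat $\bar L$. Let $I_j$ be the union of the $2^{q_j}$ cells
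involved. Truncate every eigenvalue to the interval $I_j$ and sum. The result
is $\int_{I_j}F$ plus a constant. On $\{R\le K\}$ it also equals
$2^{q_j}\bar\lambda_{j,q_j}$ plus a constant, with error
$O(\hj^{\epsilon/2}d_j)$. Indeed only $O(\hj^{\epsilon/4})$ eigenvalues lie on
the wrong side of an endpoint, each by $O(\hj^{\epsilon/4}d_j)$. Let $\chi_j$
be the uniform density on $I_j$ convolved with $\chi$ at scale
$\hj^\epsilon d_j$. As $|F|\le C\hj^{\epsilon/4}$ near $I_j$, we obtain
\[
 p\rho(\gamma_j)\bar\lambda_{j,q_j}=\int F\chi_j+\text{const}+o(1)
\]
uniformly in $j\in S'$. Put $\bar\nu=\sum_{S'}\nu_j\chi_j$ and
$v=G\bar\nu/(p\rho)$. Then $f_v'=\bar\nu$ on $[a,b]$ by \eqref{eq:H}, and
$f_v'=0$ just outside by analyticity. Thus
$\bar L=\Lambda_v+\text{const}+o_P(1)$. By Lemmas \ref{lem:shift} and
\ref{lem:adm} and \eqref{eq:move}, its subsequential limits are normal with
variance at most $(1+4\epsilon)\sigma^2$.

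It remains to bound $L-\bar L$. The Hessian of $-\log p_0$ dominates the form
$\sum_{i<j}(y_i-y_j)^2/(\lambda_i-\lambda_j)^2$, a structure also used by
Erd\H{o}s and Yau (2015). The inequality of Brascamp and Lieb (1976) bounds
the variance of a linear function by the expected inverse Hessian form. With
Cauchy--Schwarz it gives, for any constants $A_{i,r}$,
\begin{equation}\label{eq:BL}
 \mathrm{Var}_0\sum_{i,r}A_{i,r}(\lambda_i-\lambda_{i+r})
 \le\sum_{i,r}A_{i,r}^2\,E_0(\lambda_i-\lambda_{i+r})^2 .
\end{equation}
Now $\bar\lambda_{j,q}-\bar\lambda_{j,q+1}$ is $2^{-2q-1}$ times the sum of
$\lambda_i-\lambda_{i'}$ over $j\le i<j+2^q\le i'<j+2^{q+1}$. Telescoping
writes $L-\bar L$ in the form \eqref{eq:BL}, with
\[
 0\le A_{i,r}\le\frac C{d_i}\sum_{q:\,2^{q+1}>r}4^{-q}B_{i,q},\qquad
 B_{i,q}=\sum_{j\in S':\ i-2^q<j\le i,\ q_j>q}\nu_j .
\]
On the cells contributing to $B_{i,q}$ we have $G\ge C^{-1}\log\hi$, while
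$G\nu_E\le1/2$. Hence $B_{i,q}\le C/\log\hi$. Also
$d_i^2A_{i,r}^2\le Cr^{-2}\sum_{2^{q+1}>r}4^{-q}B_{i,q}^2$. Lemma
\ref{lem:rig}(b) now gives
\begin{align*}
 \mathrm{Var}_0(L-\bar L)
 &\le C\sum_{i,q}4^{-q}\bigl(2^q+\sqrt{\log\hi}\bigr)\frac{B_{i,q}}{\log\hi}\\
 &\le C\sum_{j\in S'}\nu_j\frac{q_j+\sqrt{\log\hj}}{\log\hj}
 \le C\epsilon+o(1),
\end{align*}
and these constants do not depend on $\epsilon$. A diagonal subsequence as
$\epsilon\to0$ yields the required normal limit for $L$.

\medskip
Finally suppose $\sigma(S)\to\infty$. Adding one cell raises $\sigma^2$ by at
most $C$. So for each $K$ there are subsets of $S$ with
$K\le\sigma^2\le K+C$. Apply the lower bound to them and let $K\to\infty$.
This proves (ii). A diagonal choice also gives a consistent test that rejects
for large values of a statistic \eqref{eq:L}.

\section{Examples}

\emph{Leading eigenvalues.} Let $S=\{1,\ldots,k\}$ and $k_*\to\infty$. Here
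$E=[\gamma_k,b]$. The function $u=\xi-G\nu_E$ vanishes off $[a,\gamma_k]$, and
$(Hu)'=1/(2(s-x))$ on that interval. It is therefore the function $\xi$ built
from the interval $[a,\gamma_k]$ and the same point $s$. Since $\nu_E(u)=0$,
we have $\sigma^2=\cE(\xi)-\cE(u)$. The sine series gives
$\cE(\xi)=-\frac12\log(1-\delta^2)$, and
$\operatorname{artanh}\delta=\frac14\log\frac{s-a}{s-b}$. Hence
\begin{equation}\label{eq:topk}
 \sigma^2=\log\cosh\Bigl(\frac14\log\frac{s-a}{s-b}\Bigr)
 -\log\cosh\Bigl(\frac14\log\frac{s-a}{s-\gamma_k}\Bigr).
\end{equation}
Convexity of $\log\cosh$ shows that
$\sigma^2\asymp\log\{1+(b-\gamma_k)/(s-b)\}$, and the ratio here is of order
$(k/k_*)^{2/3}$. So $\beta(S)\to\alpha$ if and only if $k/k_*\to0$, and a
consistent test exists if and only if $k/k_*\to\infty$. If $\delta\to1$ and
$k=o(p)$, then in all five cases
\[
 \sigma^2\sim\frac14\log\Bigl\{1+\Bigl(\frac k{C_0k_*}\Bigr)^{2/3}\Bigr\},
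 \qquad C_0=\frac{(b-a)^2}{24\pi c\,w(b)} .
\]

\emph{Scattered eigenvalues.} Suppose $\limsup\delta<1$. We have just seen
that the top $o(p)$ eigenvalues are powerless. So is any set of $o(\log p)$
eigenvalues. This follows from subadditivity, because cell $j$ alone has
$\sigma^2\le C(\hj/p)^{2/3}/\log(1+\hj)\le C/\log p$.

On the other hand, $k$ equally spaced indices attain the power of the full
spectrum once $k/\log p\to\infty$. Restrict $\rd x/(2(s-x))$ to a compact
subinterval of $(a,b)$, and spread the mass between consecutive observed cells
uniformly on the upper one. In $G(\nu,\nu)$ the diagonal terms total
$O(k^{-1}\log p)$, and the others form a Riemann sum for an integrable
logarithmic kernel. Letting the subinterval grow gives
$\sigma^2(S)=\cE(\xi)+o(1)$.

\emph{At the transition.} Suppose $|k_*|$ is bounded. A full dyadic block has
$\capa_q\asymp1$, so the top $k$ eigenvalues give a consistent test if and
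only if $k\to\infty$. A block with one index has $\capa_q=1/((q+1)\log2)$.
Hence the indices $2^q$ give a consistent test and the indices $2^{q^2}$ do
not.

\medskip
\textit{Remark.} \ The constants can be checked in two ways. At $k=p$, formula
\eqref{eq:topk} gives $\sigma^2=-\frac12\log(1-\delta^2)$, as in the envelope
of Johnstone and Onatski (2020). For PCA, the total displacement is
$p\int v_\theta\rho=\int\xi=\delta\sqrt{c_1}=\theta$, which is exactly the
increase in the expected trace.

\section{Critical case}

We prove (iii) by comparison with a slightly smaller spike $\theta'$. Its
parameter $k'=p(1-\delta')^3$ will tend to infinity slowly, with
$k'\le\log p$. Write $Q'=Q_{v_{\theta'}}$. In this section $s$, $\Delta$,
$\xi$ and $\sigma$ refer to $\theta'$.

\subsection{Two comparisons}

Let $t=t_0+\tau+O(p^{-1/3})$. We claim that
\begin{equation}\label{eq:comp}
 e^{-Ck'}\le\rd P^t/\rd Q'\le e^{Ck'}\quad\text{on }\{R\le K\}.
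\end{equation}
By \eqref{eq:M} and Lemma \ref{lem:shift}, the ratio is a nonrandom multiple
of $(1+o(1))\varsigma g(0)$. The local limit argument of Section 2.2 gives
$\varsigma g(0)\le C$. It also shows that $\sum_{j\ge2}h_jZ_j^2$ has density
at least $1/(C\varsigma)$ within $\varsigma$ of its mean. That mean is
negative and of order $k'/\Delta$, by \eqref{eq:moments} and
$t-t_{\theta'}\asymp\Delta^{1/2}$. Since $h_1\asymp1/\Delta$, the term
$h_1Z_1^2$ cancels it to within $\varsigma$ with probability at least
$e^{-Ck'}$. Thus $\varsigma g(0)\ge e^{-Ck'}$. For large $K$ both laws give
$\{R\le K\}$ probability at least $1/2$. This bounds the nonrandom multiple
above and below, and proves \eqref{eq:comp}.

The second comparison is
\begin{equation}\label{eq:wiener}
 C^{-1}\cW(S)-C\log k'\le\sigma^2(S)\le C(1+\cW(S)).
\end{equation}
Let $2\le2^q\le p/4$ and $i,j\in[2^q,2^{q+1})$. Over cell $i$ times cell $j$,
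both the minimum and the average of $G$ are of order
$\log\{2^{q+1}/(1+|i-j|)\}$. As $\xi\le1/2$, the part of $S$ in this block has
$\sigma^2\le C\capa_q$. The remaining indices contribute at most $C$, so
subadditivity gives the upper bound.

For the lower bound, keep the blocks with $k'\le2^q\le p/4$, on which
$\xi\ge1/C$. This omits $O(\log k')$ terms of $\cW$, each at most $1/\log2$.
On each block kept, spread mass $\capa_q\pi_j$ uniformly over cell $j$, where
$\pi$ is the minimizer. The resulting $\nu$ has
$\nu(\xi)\ge C^{-1}\sum\capa_q$. Each block has energy at most $C\capa_q$.
Adjacent blocks are handled by Cauchy--Schwarz, and between other blocks
$G\le C2^{-|q-q'|/3}$. Hence $G(\nu,\nu)\le C\sum\capa_q$, and a small
multiple of $\nu$ in \eqref{eq:sigma} proves the lower bound.

\subsection{Proof of (iii)}

Suppose a consistent test exists, with type II error at most $e_p\to0$, while
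$\cW(S)$ is bounded along a subsequence. By \eqref{eq:mix}, the error under
$P^t$ is at most $2e_p$ for some $t=t_0+\tau+O(p^{-1/3})$. Choose
$k'\to\infty$ with $k'=o(\log(1/e_p))$. By \eqref{eq:comp} and tightness of
$R$, the test is consistent against $Q'$, and hence against $P_{\theta'}$. But
$\sigma(S)$ is bounded along the subsequence by \eqref{eq:wiener}. This
contradicts (ii).

Conversely, suppose $\cW(S)\to\infty$. Choose a spike $\theta''$ with
$k''\to\infty$, $k''\le\log p$ and $\log k''=o(\cW(S))$. By \eqref{eq:wiener}
and the end of Section 2.4, some test is consistent against
$Q''=Q_{v_{\theta''}}$ and is increasing in the eigenvalues it uses. With
probability tending to one, those eigenvalues lie in $[a,b]$.

If $k'\le k''$, then $v_{\theta'}\ge v_{\theta''}$ on $[a,b]$ by \eqref{eq:v}.
Construct $Q'$ and $Q''$ from one null sample. It follows that the type II
error under $Q'$ is at most some $e_p\to0$ that does not depend on $k'$. Now
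take $k'\to\infty$ with $k'\le k''$ and $k'=o(\log(1/e_p))$. By
\eqref{eq:comp} and Lemma \ref{lem:rig}(a), the error under $P^t$ tends to
zero whenever $t=t_0+\tau+O(p^{-1/3})$. Then \eqref{eq:mix} completes the
proof.

\section{Proofs of the lemmas}

\subsection{Lemma \ref{lem:rig}, null case}

We adapt the moment argument of Bourgade et al.\ (2022), whose theorem
concerns a fixed potential analytic on the whole line. Let $z=x+ih$, with
$x\in[a,b]$ and $h>0$ below a small constant. Put
\[
 \hat m=p^{-1}\sum_j(z-\lambda_j)^{-1},\qquad\Theta=|\hat m-m|,\qquad
 \Gamma=|m-\tilde m| .
\]
By \eqref{eq:roots}, $\Gamma\ge\sqrt h/C$, $|\Im m|\le C\Gamma$ and
$\Im\tilde m\ge\Gamma/C$. Since $\Im\hat m<0$, the value $\Pi=\Pi(\hat m)$
satisfies $|\Pi|\asymp\Theta(\Theta+\Gamma)$.

For $\psi(y)=w(y)/(z-y)$, direct calculation gives
\[
 \frac1{p_0}\sum_j\partial_j\{\psi(\lambda_j)p_0\}
 =\frac{p^2}2\Pi+\frac12\sum_j\frac{w(\lambda_j)}{(z-\lambda_j)^2}.
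\]
The last sum is at most $Cp(\Theta+\Gamma)/h$ in modulus, and
$\sum_j|\psi(\lambda_j)\partial_j\Pi|\le C(\Theta+\Gamma)^2/h^2$. Multiply the
identity by $\Pi^{q-1}\bar\Pi^qp_0$ and integrate by parts. The boundary terms
vanish, so with $B=(\Theta+\Gamma)/(ph)$,
\[
 E_0|\Pi|^{2q}\le C_qE_0\{B|\Pi|^{2q-1}+B^2|\Pi|^{2q-2}\}.
\]
Young's inequality gives $E_0|\Pi|^{2q}\le C_qE_0B^{2q}$. The variables
$\Theta^{2q}$ and $(\Theta+\Gamma)^{2q}$ are positively correlated, and
therefore
\begin{equation}\label{eq:local}
 \|\hat m-m\|_{2q}\le C_q/(ph).
\end{equation}

We deduce that for $a\le x<y\le b$,
\begin{equation}\label{eq:count}
 \|F(x)-F(y)\|_{2q}\le C_q\log\Bigl(2+p\int_x^y\rho\Bigr).
\end{equation}
We may assume that $y-x$ is small. The difference is
$\pi^{-1}\Im\int p(\hat m-m)\rd z$ along a path in the upper half plane. Let
$d(x)=p^{-1}\{p^{-2/3}+\min(x-a,b-x)\}^{-1/2}$, and use three sides of the
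rectangle of height $\max\{y-x,d(x),d(y)\}$. The parts above heights $d(x)$
and $d(y)$ contribute at most the right side of \eqref{eq:count}, by
\eqref{eq:local}. For the part below $d=d(x)$, use
\[
 \int_0^d\Bigl|\Re\Bigl\{\frac1{r+ih}-\frac1{r+id}\Bigr\}\Bigr|\rd h
 \le\frac{Cd^2}{r^2+d^2}.
\]
This bounds the contribution by $Cpd(|\hat m-m|+|\Im m|)$, evaluated at
$x+id$, which has bounded moments. The same holds at $y$.

The Tracy--Widom limit theorems give $\lambda_1\le b+O_P(p^{-2/3})$ and
$\lambda_p\ge a-O_P(p^{-2/3})$ under (A). See Johnstone (2001) and Feldheim
and Sodin (2010) for one matrix. For two matrices see Johnstone (2008) and Han
et al.\ (2016); exchanging $X$ and $Y$ handles the lower edge. Together with
\eqref{eq:local} at $h=Kp^{-2/3}$, these bounds show that $F(a)$ and $F(b)$
are $O_P(1)$. A union bound in \eqref{eq:count}, with $q$ large, now gives
$\max_j\hj^{-\epsilon/4}|F(\gamma_j)|=O_P(1)$. With the bounds on the extreme
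eigenvalues, this is $R=O_P(1)$.

For (b), let $r'=r+\lceil(\log\hi)^{1/4}\rceil$. By \eqref{eq:count},
$\lambda_i$ lies within $\log^2\hi$ cells of cell $i$ with probability tending
to one as $\hi\to\infty$. For each such cell, the following $2r'$ cells
contain at least $r'$ eigenvalues, except with probability
$C(\log r'/r')^{10}$. A union bound shows that
$\lambda_i-\lambda_{i+r}\le Cr'd_i$ with probability at least $3/4$. For a
linear function of a log-concave vector, the $L^2$ norm is at most a universal
multiple of the $3/4$ quantile of the modulus (Borell, 1974). This proves (b).

\subsection{Lemma \ref{lem:rig}, conditional case}

Let $\mu_1>\cdots>\mu_{p-1}$ be the eigenvalues computed without the first
rows. They interlace $\lambda$, and they have the same law under $P^t$ as
under $P_0$. The null bound thus passes to $\mu$, and then to
$\lambda_2,\ldots,\lambda_{p-1}$ under $P^t$. It remains to treat $\lambda_1$
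and $\lambda_p$.

Take the Schur complement of the last $p-1$ rows in $xI-XX'/n_1$, or in
$x(XX'+YY')-XX'$. Up to a positive factor it is
\[
 \Sigma(x)=x-t-\sum_j\frac{\zeta_j^2}{x-\mu_j},
\]
where respectively
\[
 \zeta_j=\sqrt{t\mu_j}\,o_j\quad\text{or}\quad
 \zeta_j=(x-1)\sqrt{t\mu_j}\,o_j+x\sqrt{(1-t)(1-\mu_j)}\,o_j'.
\]
Here $o,o'$ are uniform unit vectors in $\mathbb R^{n_1},\mathbb R^{n_2}$,
independent of each other and of $\mu$. If $x>\mu_1$ and $\Sigma(x)>0$, then
$\lambda_1<x$. If $x<\mu_{p-1}$ and $\Sigma(x)<0$, then $\lambda_p>x$.

Let $x=b+\Delta$ or $a-\Delta$, where $p^{2/3}\Delta\to\infty$ arbitrarily
slowly. Given $\mu$, the variance of $\Sigma(x)$ is at most
$Cp^{-2}\sum(x-\mu_j)^{-2}=o_P(\Delta)$. By the analogue of \eqref{eq:sums}
for $\mu$, its mean is within $o_P(\sqrt\Delta)$ of
\[
 \bar\Sigma(x,t)=x-t-\int\frac{e(y)\rho(y)}{x-y}\rd y,
\]
where $e(y)=c_1ty$, or $e(y)=c_1(1-x)^2ty+c_2x^2(1-t)(1-y)$.

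This function vanishes at $(x,t)=(b,t_0+\tau)$ and at $(a,t_0-\tau)$. Indeed
at those points $1/m(x)=x-t=c\,w(t)/(t-t_0)$, and $(x-t)\bar\Sigma$ equals
\[
 (x-t)^2-c_1t^2\quad\text{or}\quad(x-t)^2-c_1t^2(1-x)^2-c_2(1-t)^2x^2 .
\]
The first expression is zero because $\tau^2=c$. With $c_1=c/t_0$ and
$c_2=c/(1-t_0)$, the second becomes
$c\,w(t)^2\tau^{-2}\{c-c^2-(1-c)^2\tau^2/w(t_0)\}=0$.

Now $\bar\Sigma$ is affine in $t$, with $\bar\Sigma(b,b)<0<\bar\Sigma(a,a)$.
For $t$ in the stated range it follows that $\bar\Sigma(b,t)\ge-Cp^{-1/3}$ and
$\bar\Sigma(a,t)\le0$. Since $e\ge1/C$ and $\rho$ has square root edges,
$\bar\Sigma(b+\Delta,t)\ge\sqrt\Delta/C$ and
$\bar\Sigma(a-\Delta,t)\le-\sqrt\Delta/C$. Hence all eigenvalues lie in
$[a-\Delta,b+\Delta]$ with probability tending to one, as required.

\subsection{Lemma \ref{lem:shift}}

The change of variables formula gives, with the diagonal included in the first
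sum,
\begin{align}\label{eq:jac}
 2\log\frac{\rd Q_{rv}}{\rd P_0}
 ={}&\sum_{i,j}\log\{1-rDv(\lambda_i,\lambda_j)\}
   +\sum_j\log\{1-rv'(\lambda_j)\}\notag\\
 &-\sum_j\{U(\lambda_j-rv(\lambda_j))-U(\lambda_j)\}.
\end{align}
We work on $\{R\le K\}$, where $|F(x)|\le CJ(x)^{\epsilon/4}$. The sum of
$\ell^{-1/5}$ over all allowed types tends to zero. So a seminorm of $v$ is
$o(1)$ if it is $O(\ell^{-1/5})$ for a single bump. For a bump, write $x_0$
for its center and $W=\ell d$ for its width.

\emph{Linear terms.} Integration by parts shows that the coefficient of $r$ in
\eqref{eq:jac} is $2\sum f_v(\lambda_j)$, plus a constant, plus
\[
 -\iint\partial_x\partial_yDv(x,y)F(x)F(y)\,\rd x\,\rd y+\int(vw'/w-v')'F .
\]
For a bump, $|\partial_x\partial_yDv|\le C\ell^{-1}(W+|x-y|)^{-2}$, and this
derivative vanishes unless $x$ or $y$ is in the support. Also
$J(y)\le CJ(1+|y-x_0|/W)^{3/2}$. The display is therefore
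$O(J^{\epsilon/2}/\ell)=O(\ell^{-1/2})$.

\emph{Higher terms.} For $y$ in cell $j$, put $\lambda(y)=\lambda_j$. Sums
over eigenvalues then become integrals against $p\rho$, and the norms below
refer to this measure or its square. For a bump,
\begin{equation}\label{eq:disp}
 |\lambda(y)-y|\le C\ell^{-1/2}(W+|y-x_0|).
\end{equation}
Indeed, if $\hj\ge J/C$ the left side is at most $CJ^{\epsilon/4}d$. Otherwise
it is at most $Cp^{-2/3}$, while $W+|y-x_0|\ge(J/p)^{2/3}/C$.

Let $\Psi(x,y)=d/(W+|x-y|)$ if $x$ or $y$ is within $CW$ of $x_0$, and let
$\Psi=0$ otherwise. Write $\widehat{Dv}(x,y)=Dv(\lambda(x),\lambda(y))$. The
derivative bounds and \eqref{eq:disp} give
\[
 |Dv|+|\widehat{Dv}|\le C\Psi,\qquad|\widehat{Dv}-Dv|\le C\ell^{-1/2}\Psi .
\]
Since $p\rho(y)\le Cd^{-1}(1+|y-x_0|/W)^{1/2}$, we have
$\|\Psi\|_q\le C\ell^{2/q-1}$ for $q>3/2$. Taking $q=5/2$ and $q=5/3$, we
conclude that for admissible $v$,
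\[
 \|Dv\|_{5/2}+\|\widehat{Dv}\|_{5/2}+\|\widehat{Dv}-Dv\|_{5/3}\to0 .
\]
Hence $\sum|Dv(\lambda_i,\lambda_j)|^3\to0$. By H\"older's inequality,
$\sum Dv(\lambda_i,\lambda_j)^2=\|Dv\|_2^2+o(1)$, even when both sides are
unbounded.

For a bump we also have $(\sum v'(\lambda_j)^2)^{1/2}\le C\ell^{-1/2}$, so the
second sum in \eqref{eq:jac} is linear up to $o(1)$. For the third sum, a bump
has $\sqrt p\,\|v\|_2\le C(\ell/J)^{1/2}(J/p)^{1/6}$, which has a bounded sum
over types. By \eqref{eq:disp}, replacing $v(y)$ by $v(\lambda(y))$ costs at
most $C\ell^{-1/2}$ times this bound. Since $\sup|v|\to0$, the nonlinear part
of \eqref{eq:jac} is
\[
 -\tfrac12r^2p^2\Bigl\{\iint(Dv)^2\rho(x)\rho(y)+\int V''v^2\rho\Bigr\}+o(1).
\]
This equals $-r^2\cE(u)+o(1)$, by $(H\rho)'=V''/2$ and the identity
$(D(\rho v))^2=\rho(x)\rho(y)(Dv)^2+D\rho\cdot D(\rho v^2)$. The expansion
follows.

Next, $|v(x)|\le Cp^{-2/3}J(x)^{-1/3}\log J(x)$. So the inverse of $x-rv(x)$
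maps $\{R\le K\}$ into $\{R\le C\}$, and $R$ is tight under $Q_{rv}$. If
$K\to\infty$ slowly enough, the expansion gives
$E_0[\exp\{r\Lambda_v-r^2\cE(u)/2\};R\le K]\to1$ for $|r|\le1$. This
convergence of Laplace transforms proves asymptotic normality.

\subsection{Lemma \ref{lem:adm}}

A function on $[a-2\kappa_0,b+2\kappa_0]$ satisfying
\begin{equation}\label{eq:smooth}
 |v^{(i)}|\le Cp^{-1}\kappa^{-1/2-i},\qquad0\le i\le3,
\end{equation}
is admissible after the cutoff, by a partition of unity dyadic in $\kappa$. On
this interval the denominator in \eqref{eq:v} is at least
$\{(1-r)^2+\kappa(x)\}/C$. So $v_\theta$ satisfies \eqref{eq:smooth}, which
proves (a).

For $y$ as in (b), let $g_y(x)$ be $-\pi^{-2}\log(|x|/\kappa(y))$ with a
smooth cutoff to $|x|\le\kappa(y)/20$. For $|y'-y|\le h$, the function
$\{G(x,y')-g_y(x-y')\}/(p\rho(x))$ satisfies \eqref{eq:smooth}. This includes
its continuation across the edges, where $\pi^2G/2$ is the inverse hyperbolic
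tangent of $T(x)/T(y')$ or its reciprocal.

Write $g_y(x)=\sum_{i\ge0}\{g_y(2^ix)-g_y(2^{i+1}x)\}$. The summands are
dilates of one smooth function, with widths $W=2^{-i}\kappa(y)$. Smooth them
at scale $h$ and divide by $p\rho$. A summand with $W\ge h$ becomes a bounded
multiple of a bump of width $W$. One with $W<h$ becomes $O(W/h)$ times a bump
of width $h$, which has $\ell\asymp J^\epsilon$. Each type thus receives
bounded weight, and integration over the mixture proves (b).

In (c) the function vanishes within $3\kappa_0/2$ of the edges. We may
therefore multiply it by a cutoff that vanishes within $\kappa_0$ of them, and
treat $\cA\xi$ and each $\cA G(\cdot,y)$ separately. The term $\cA\xi$ yields
a function satisfying \eqref{eq:smooth}, and so does $\cA G(\cdot,y)$ when $y$
is within $\kappa_0/2$ of an edge. For other $y$ the preceding decomposition
applies with $h\asymp\eta$, because the kernel of $\cA$ has $i$th derivative
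$O(\eta^{-1-i})$. Integrating against $\nu$ completes the proof.

\end{document}
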